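# How Much Symmetry Does Verification Need? Interactive Proofs for Group-Invariant Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Herman and Rothblum [STOC 2022] showed that every property of distributions over $[N]$ that is invariant under *all* relabelings has an interactive proof with $\widetilde O(\sqrt N)$ samples and communication. How far can the symmetry assumption be weakened?

We study this question for an arbitrary permutation group $G$ on $[N]$. Let $\lambda_G(q)$ be the logarithm of the number of $q$-colorings of $[N]$ up to the action of $G$. For $\lceil\log N\rceil^2\le q\le N$, we show that some $G$-invariant property requires $\Omega(\lambda_G(q)/\log^2N)$ samples or bits of communication at accuracy $1/\mathsf{poly}(q)$, even with private coins and any number of rounds. If $G$ is transitive, that many bits are required even when the verifier takes $N$ samples. Conversely, every $G$-invariant property can be verified to accuracy $\rho$ in 2 messages, with $\sqrt N\cdot\mathsf{poly}(q)$ samples and $(\sqrt N+\lambda_G(q))\cdot\mathsf{poly}(q)$ bits, where $q=\mathsf{poly}(\log N/\rho)$.

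This characterizes the groups for which the Herman–Rothblum bound $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$ holds. Among primitive groups, only $S_N$ and $A_N$ qualify, and all others need nearly linear communication. The results are information-theoretic: the hard properties are non-explicit, and we do not bound the verifier's running time.

## 1 Introduction

A verifier draws samples from an unknown distribution $D$ over $[N]$, and an untrusted prover who knows $D$ claims that it has some property. What makes such a claim cheap to check? The prover can always describe $D$ in about $N$ bits, which the verifier can test with about $\sqrt N$ samples [CG18]. Herman and Rothblum [HR22] showed that $\widetilde O(\sqrt N)$ bits suffice whenever the property is *label-invariant*. Their bounds on samples and communication use nothing about the property except its symmetry.

Many properties have less symmetry. A property of several distributions may survive only when all of them are relabeled in the same way. A property of a distribution over edges may be invariant only under renaming vertices. A property of grouped data may be invariant under permuting the groups and the items inside each group. We ask which symmetries are enough, and what verification costs when they are not.

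### 1.1 Our Results

Let $G\le S_N$. A property is *$G$-invariant* if it is closed under relabeling by elements of $G$. The *histogram length* of $G$ is

$$\lambda_G(q)=\log_2\big(\text{number of orbits of }G\text{ on colorings }[N]\to[q]\big).$$

This is the number of bits needed to name a coloring up to symmetry. For $G=S_N$ an orbit is an ordinary histogram, and $\lambda_G(q)\le q\log(N+1)$. Throughout, $\ell=\lceil\log_2N\rceil$, and $N$ exceeds an absolute constant.

**Theorem 1.1 (Main result: lower bound).** *For every $G\le S_N$ and every integer $q\in[\ell^2,N]$, there is a $G$-invariant property $\Pi$ for which the following holds. Consider any interactive proof that distinguishes $D\in\Pi$ from $D$ that is $q^{-220}$-far from $\Pi$.*

- *If the verifier takes at most $\lambda_G(q)/(2\ell)$ samples, the communication is $\Omega(\lambda_G(q)/\ell^2)$.*
- *If $G$ is transitive, the same bound holds for verifiers that take up to $N$ samples.*

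*The verifier may use private coins, any number of rounds, and unbounded computation.*

We have not optimized the exponent 220. The second theorem shows that a long histogram is the only obstacle.

**Theorem 1.2 (Tolerant verification of $G$-invariant properties).** *Let $G\le S_N$, let $\Pi$ be $G$-invariant, and let $0\le\varepsilon_c<\varepsilon_f\le1$ and $\rho=\varepsilon_f-\varepsilon_c$. There is a 2-message private-coin proof system with the following guarantees.*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\Pi$, an honest prover who knows $D$ is accepted with probability at least $0.9$.*
- *Soundness: if $D$ is $\varepsilon_f$-far from $\Pi$, every prover is rejected with probability at least $0.9$.*
- *Complexity: the verifier takes $\sqrt N\cdot\mathsf{poly}(\ell/\rho)$ samples. The communication is $(\sqrt N+\lambda_G(q'))\cdot\mathsf{poly}(\ell/\rho)$, where $q'=O((\ell/\rho)^6)$. The polynomials do not depend on $G$ or $\Pi$.*

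#### 1.1.1 Which Symmetries Suffice

Let $\mathrm{cost}(G,\rho)$ be the least $B$ such that every $G$-invariant property can be tolerantly verified with gap $\rho$ using at most $B$ samples and $B$ bits. The next two corollaries concern a sequence of groups $G_N\le S_N$. Their inequalities are required for all sufficiently large $N$, uniformly in $\rho$ and $q$.

**Corollary 1.3 (Characterization).** *There is a constant $C$ with $\mathrm{cost}(G_N,\rho)\le\sqrt N(\ell/\rho)^C$ if and only if there is a constant $C'$ with $\lambda_{G_N}(q)\le\sqrt N(q\ell)^{C'}$.*

There is also a structural answer. A *stack* of $G$, of *length* $r$ and *width* $j$, is an $r\times j$ array of distinct points such that $G$ contains every even permutation of its rows. Here a permutation of the rows keeps each point in its column and fixes all points outside the array. Thus a stack consists of $j$ copies of a label set that can be relabeled jointly. A single point is a stack.

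**Corollary 1.4 (Joint relabeling accounts for all polynomial savings).** *For $\alpha\ge1/2$, the following are equivalent.*

1. *For every $\delta>0$ there is a constant $C$ with $\mathrm{cost}(G_N,\rho)\le N^{\alpha+\delta}\rho^{-C}$.*
2. *For every $\delta>0$ there is a constant $J$ such that $[N]$ can be partitioned into at most $N^{\alpha+\delta}$ stacks of $G_N$, each of width at most $J$.*

**Corollary 1.5 (Primitive groups).** *If $G$ is primitive and is neither $A_N$ nor $S_N$, then some $G$-invariant property needs $\Omega(N/\ell)$ bits at accuracy $\ell^{-440}$, even with $N$ samples.*

The following examples give the cost at $\rho=\ell^{-440}$, up to polylogarithmic factors.

| Symmetry | Cost |
|---|---|
| All relabelings [HR22] | $\sqrt N$ |
| Joint relabeling of a constant number of copies | $\sqrt N$ |
| Permuting $k$ equal blocks of size at least $2\ell$, and the items in each block | $\sqrt N+k$ |
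| Renaming vertices, where the domain is the set of vertex pairs | $N$ |
| Invertible affine maps of the domain $\mathbb F_2^n$ | $N$ |

#### 1.1.2 Further Remarks

**Tightness.** Uniformity is $G$-invariant for every $G$, so $\Omega(\sqrt N)$ samples are always necessary for small $\rho$ ([CG18], [HR22, Theorem B.1]). We make no claim that the $\sqrt N$ term in the communication is necessary. The numbers of colors in the two theorems are polynomially related but not equal, so the bounds need not meet for every group at a fixed $\rho$. In particular, we do not determine the cost at constant $\rho$. Corollaries 1.3 and 1.4 are equivalences because, like [HR22], they ask for polynomial dependence on $1/\rho$.

**Comparison to prior results.** For $G=S_N$, later work obtained efficient provers [HR23] and public coins [Her24]. Beyond label-invariance, the known general protocols rest on computational conditions. Properties decided by low-depth uniform circuits have proofs of cost about $N^{0.99}$ [HR24], and efficiently approximable properties have computationally sound arguments [HR25]. Theorem 1.1 concerns statistical soundness and what symmetry alone can provide. A recent report of Herman [Her26], whose full text we have not seen, studies the communication needed to verify distribution properties, motivated by closeness to uniform and large support. We know of no earlier bounds for general permutation groups.

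### 1.2 Wider Perspective

The question of how much symmetry a theorem needs has also been studied for quantum query complexity [BCG+20].

**Permutation groups.** Both of our bounds come from a structure theorem (Theorem 4.1). Babai and Pyber [BP94] showed that groups with few orbits on subsets have large alternating composition factors. Kempe, Pyber and Shalev [KPS06] bounded a group's order by its minimal degree, using diagonal alternating sections and blocks of logarithmic size. We need subgroups that fix the rest of the domain, and a partition that the whole group respects. Our proof draws on the ideas of [KPS06], on Bochert's commutator argument (see [DM96]), and on a simple relative of Babai's unaffected stabilizers lemma [Bab16]. Similar building blocks appear in classifications of infinite groups with slow orbit growth [BB18, FT20].

**Proof systems.** Our protocol follows [HR22] in checking the prover's probability tags by collisions with a hidden sample, and [HR23] in hiding real samples among decoys. Its use of hashing descends from the set-size protocols of [GS86, For87, AH91]. The lower bound adapts counting arguments for hard properties [GGR98], combining them with moment matching [RRSS09] and low-degree approximation.

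## 2 Technical Overview

**The structure of the group.** We partition $[N]$ into long stacks, called *cells*, and a remainder $X$ on which $G$ induces a small group. To describe a $q$-coloring up to symmetry, it suffices to list the colors on $X$ and to count the rows of each color pattern in each cell. Let $\Phi$ be the number of entries in this description. We compare both $\lambda_G$ and the cost of verification to $\Phi$.

**The lower bound.** The partition lets us embed a code with $2^{\Omega(\Phi)}$ words into distributions whose orbits are far apart. Each subset of the code gives a property. Directly counting verifiers fails once the number of samples exceeds $\Phi$. We therefore hide each bit of a codeword in parities of random strings, of which the samples reveal only a small random part. A protocol with $c$ bits of communication is then described, for all codewords at once, by polynomials of degree $O(c)$. There are too few such descriptions unless $c=\Omega(\Phi/\ell)$.

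**The protocol.** The verifier needs about $\Phi$ random rows with their probabilities, but has only about $\sqrt N$ samples. It sends many hash functions, and for each one the prover names a row whose hash is small relative to its claimed mass. A few of the functions are secretly built around real samples. These yield an estimate of the $\chi^2$ error of all the answers.

**Organization of this paper.** Section 3 fixes notation. Section 4 derives the two theorems from three ingredients, which are proved in Sections 5, 6 and 7. Section 8 proves the corollaries.

## 3 Preliminaries

Logarithms are base 2, and we assume $\ell\ge100$. We write $\Delta$ for total variation distance, $gD$ for $D$ relabeled by $g$, and $\Delta_G(P,P')=\min_{g\in G}\Delta(gP,P')$.

**Proof systems.** We use the model of [CG18, HR22], with completeness $2/3$ and soundness error $1/3$. Provers may know $D$ exactly. Sample and communication bounds are worst-case, and communication counts both directions. As usual, the transcript so far determines who speaks next.

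**Groups.** The *support* of a permutation or group is the set of points it moves. We write $H_{(U)}$ for the pointwise stabilizer of $U$ in $H$, and $H^U$ for the group induced on an invariant set $U$. We use the following standard facts for $r>6$ (see [DM96]).

- Every nontrivial normal subgroup of $A_r$ or $S_r$ contains $A_r$.
- Every automorphism of $A_r$ or $S_r$ is conjugation by an element of $S_r$.
- A transitive subgroup of $S_r$ generated by 3-cycles is $A_r$.

**Theorem 3.1 (Praeger and Saxl [PS80]).** *A primitive subgroup of $S_r$ that does not contain $A_r$ has order less than $4^r$.*

A *rotation* of disjoint sets $(R,R',R'')$ is a permutation of order 3, with support $R\cup R'\cup R''$, that maps $R$ to $R'$ and $R'$ to $R''$.

**Claim 3.2.** *Suppose the supports of $a$ and $b$ intersect in $I\neq\emptyset$, and $aI$ and $bI$ are both disjoint from $I$. Then $[a,b]=aba^{-1}b^{-1}=\prod_{u\in I}(u\;\,au\;\,bu)$.*

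*Proof.* Let $t=\prod_{u\in I}(u\;\,au)$. It agrees with $a$ on the support of $b$, so $aba^{-1}=tbt$. Since $b$ fixes $aI$ pointwise, $[a,b]=t\cdot btb^{-1}=t\cdot\prod_{u\in I}(bu\;\,au)$. ∎

**Claim 3.3.** *Suppose $H$ permutes disjoint sets $R_1,\dots,R_r$, with $r\ge5$, and induces at least $A_r$ on them. If $H$ contains a rotation of three of them, then these sets, suitably ordered, are the rows of a stack of $H$.*

*Proof.* By conjugation, $H$ contains a rotation of every ordered triple. Let $c_3$ rotate $(R_1,R_2,R_3)$. For $i>3$, let $c_i$ be the conjugate of $c_3$ by a rotation of $(R_3,R_i,R_{i'})$, where $i'\notin\{1,2,3,i\}$. Then $c_i$ rotates $(R_1,R_2,R_i)$ and agrees with $c_3$ on $R_1$. Order $R_1$ arbitrarily, transport the order to $R_2$ by $c_3$, and from there to $R_i$ by $c_i$. Now $c_i$ is the row permutation $(1\;2\;i)$, and these generate $A_r$. ∎

## 4 Main Result

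Fix an integer $q\ge\ell^2$. A stack of length $r$ and width $j$ is *long* if $r\ge2q^j$. A long stack has $j\le\ell$ and $r\ge2\ell^2$.

**Theorem 4.1 (Structure).** *For every $G\le S_N$ there is a partition $[N]=X\cup C_1\cup\dots\cup C_k$, where each cell $C_i$ is a long stack of some width $j_i$, such that:*

1. *Every element of $G$ preserves $X$, maps cells to cells, and maps rows to rows.*
2. *$|G^X|\le q^{2|X|}\,2^{T_0}$, where $T_0=\sum_iq^{j_i}$.*

Define $\Phi=\Phi_G(q)=|X|+T_0$. Since $T_0\ge kq\ge k\ell^2$, we have

$$\min(q,N)\le\Phi\le N\qquad\text{and}\qquad k!\le2^{k\ell}\le2^{T_0/\ell}.\tag{1}$$

**Proposition 4.2.** *Let $\ell^2\le q\le N$. Put $s=N$ if $G$ is transitive, and $s=\Phi$ otherwise. Some $G$-invariant property requires $\Omega(\Phi/\ell)$ bits for non-tolerant verification at distance $q^{-220}$ with at most $s$ samples.*

**Proposition 4.3.** *Let $\epsilon=\rho/400$ and $q=\lceil(\ell/\epsilon)^2\rceil$. The completeness and soundness of Theorem 1.2 can be achieved in 2 messages with $\sqrt N\cdot\mathsf{poly}(q)$ samples and $(\sqrt N+\Phi_G(q))\cdot\mathsf{poly}(q)$ bits.*

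For $\alpha\in[q]^j$, define the *pattern* $\bar\alpha$ by $\bar\alpha_a=(a-1)q+\alpha_a$ for $a\in[j]$. It is strictly increasing, so its set of values determines $\alpha$.

**Claim 4.4.** *We have $\Phi\le5\lambda_G(q^3)$. If $q\le N$, then also $\lambda_G(q)\le2\ell\Phi$.*

*Proof.* Write $\lambda=\lambda_G(q^3)$. There are $T_0$ pairs $(C_i,\alpha)$ with $\alpha\in[q]^{j_i}$. Given a set of such pairs, color one row of $C_i$ by $\bar\alpha$ for each pair in the set, and give all other points the color $q^3$. Two such colorings lie in one orbit only if their sets differ by a permutation of the cells. Hence $\lambda\ge T_0-\log k!\ge T_0/2$. Coloring only $X$ gives $2^\lambda\ge q^{3|X|}/|G^X|\ge2^{|X|-T_0}$. Therefore $\Phi\le\lambda+2T_0\le5\lambda$.

For the second bound, suppose two $q$-colorings agree on $X$ and have equally many rows of each color sequence in each cell. Then they differ by permutations of rows. These can be taken even, because each cell has two identically colored rows. So $\lambda_G(q)\le|X|\log q+T_0\log(N+1)\le2\ell\Phi$. ∎

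*Proof of Theorems 1.1 and 1.2.* Substitute the second bound of Claim 4.4 into Proposition 4.2, and the first into Proposition 4.3. ∎

## 5 The Structure Theorem

### 5.1 Large Groups Contain Long Stacks

**Lemma 5.1.** *A permutation group $H_0$ on $n\le N$ points with no long stack has order at most $q^{2n}$.*

*Proof.* Put $Q=2\ell q$, and suppose $|H_0|>q^{2n}\ge(4Q)^n$. Choose $H\le H_0$ maximizing

$$\Psi(H)=\log|H|-|\mathrm{supp}(H)|\log Q+2\sum_O\min(|O|,\ell),$$

where $O$ ranges over all orbits of $H$, including fixed points. Since $\Psi(H_0)>2n=\Psi(1)$, the group $H$ is nontrivial. Passing to a subgroup cannot decrease the last sum. Comparing $H$ with $H_{(U)}$ therefore gives

$$|H^U|\ge Q^{|U|}\quad\text{for every }H\text{-invariant }U\subseteq\mathrm{supp}(H).\tag{2}$$

*Step 1: each nontrivial orbit carries an alternating action.* For such an orbit $O$, choose a system of $r_O\ge2$ blocks on which $H$ induces a primitive group $P_O$. The blocks have size less than $\ell$. Otherwise, passing to the kernel of this action would lose at most $\log(r_O!)\le\ell(r_O-1)$ in the first term of $\Psi$ and gain at least $2\ell(r_O-1)$ in the last.

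Hence $|H^O|\le\ell^{|O|}|P_O|$, and (2) gives $|P_O|\ge(2q)^{r_O}$. It follows that $r_O\ge2q$ and, by Theorem 3.1, that $P_O\ge A_{r_O}$.

*Step 2: forming rows.* Fix one nontrivial orbit $O$, put $r=r_O$, and let $\varphi:H\to P_O$ be the action. Call a nontrivial orbit $O'$ *tied* if $\varphi(H_{(O')})=1$. The orbit $O$ is tied.

If $O'$ is tied, then $\varphi$ factors through $H^{O'}$. The kernel of $H^{O'}\to P_{O'}$ has order with no prime factor above $\ell$. By Bertrand's postulate, $|A_r|$ has such a factor. So the image of this kernel, being normal in $P_O$, is trivial. We obtain a surjection $P_{O'}\to P_O$. It is an isomorphism, since proper quotients of $P_{O'}$ have order at most 2. Thus $r_{O'}=r$, and the isomorphism is induced by a bijection between the two block systems.

Merging corresponding blocks partitions the union $U$ of the tied orbits into $r$ *rows* of a common size $j$, which $H$ permutes according to $\varphi$. The kernel of $\varphi$ fixes every block in $U$. By (2), $Q^{rj}\le|H^U|\le\ell^{rj}r!$. Hence $r\ge(2q)^j\ge2q^j$, and in particular $j\le\ell$.

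*Step 3: finding a rotation.* For each untied nontrivial orbit $O'$, the image of $H_{(O')}$ contains $A_r$. If two normal subgroups have images containing $A_r$, then so does their intersection, because it contains their commutator subgroup and $A_r$ is perfect. So there is a subgroup $K$ supported on $U$ with $\varphi(K)\ge A_r$.

Let $\Lambda$ be a set of $2\ell$ rows. Let $K'\le K$ fix each row outside $\Lambda$ setwise, and let $K''\trianglelefteq K'$ fix these rows pointwise. Then $K'$ induces at least $\mathrm{Alt}(\Lambda)$, while $|K'/K''|$ has no prime factor above $\ell$. As in Step 2, $K''$ must induce at least $\mathrm{Alt}(\Lambda)$.

Take two such sets $\Lambda$ sharing exactly one row $R$, and from each take an element that moves $R$ to another row. By Claim 3.2, their commutator is a rotation of three rows. By Claim 3.3, $U$ is a long stack, a contradiction. ∎

### 5.2 Rows Are Canonical

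A stack is *irreducible* if no nonempty proper subset of its columns is a stack. If some columns of a stack form a stack, then so do the others. Every long stack therefore splits into irreducible long stacks.

**Lemma 5.2.** *Any two rows of irreducible long stacks of $G$ are equal or disjoint.*

*Proof.* Let $R$ and $R'$ be rows of such stacks $A$ and $B$, with $I=R\cap R'\ne\emptyset$. The choices below are possible because widths are at most $\ell$ and lengths are at least $2\ell^2$.

Let $a$ be a 3-cycle of rows of $A$, consisting of $R$ and two rows that avoid $R'$. Let $b$ be a 3-cycle of rows of $B$, consisting of $R'$ and two rows that avoid the support of $a$. By Claim 3.2, $c=[a,b]=\prod_{u\in I}(u\;\,au\;\,bu)$.

Let $a'$ be a 3-cycle of rows of $A$, consisting of $R$ and two rows that avoid the support of $c$. The supports of $c$ and $a'$ meet in $I$, so $[c,a']=\prod_{u\in I}(u\;\,au\;\,a'u)$. This is a 3-cycle of rows of $A$, restricted to the columns that meet $I$. Conjugating by even row permutations of $A$ shows that these columns form a stack. Irreducibility gives $I=R$, and symmetrically $I=R'$. ∎

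### 5.3 Proof of Theorem 4.1

Take all rows of irreducible long stacks, and join two rows if some such stack contains both. Let the cells be the unions of the connected components, let $Y$ be the union of the cells, and let $X=[N]\setminus Y$. Elements of $G$ map irreducible long stacks to irreducible long stacks, which gives item 1.

The row 3-cycles of the irreducible long stacks inside a cell generate a group that is transitive on its rows, and so induces the alternating group. By Claim 3.3, the cell is a stack with these rows. It has the same width as those stacks and at least their length, so it is long.

Every long stack lies in $Y$, so Lemma 5.1 gives $|G_{(Y)}|\le q^{2|X|}$. Let $G_0$ be the subgroup that fixes each cell setwise, and let $M_C$ consist of the elements of $G$ supported on the cell $C$. The direct product of the groups $M_C$ acts trivially on $X$. Therefore

$$|G^X|\le\frac{|G_{(Y)}|\,|G^Y|}{\prod_C|M_C|}\le q^{2|X|}\,k!\prod_C\frac{|G_0^C|}{|M_C|}.\tag{3}$$

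Fix a cell $C$ of length $r$ and width $j$, and let $g\in G_0$ permute its rows evenly. After multiplying by an element of $M_C$, we may assume that $g$ fixes every row and acts on row $i$ as some $g_i\in S_j$.

For $i\ge3$, let $c_i$ be the row permutation $(1\;2\;i)$ and put $m_i=g^{-1}c_igc_i^{-1}$. Then $m_i\in M_C$. It fixes every row setwise, is trivial outside rows $1,2,i$, and acts on row $i$ as $g_i^{-1}g_2$. So $gm_3\cdots m_r$ acts in the same way on all rows $i\ge3$, and its action on $C$ is specified by three elements of $S_j$.

Thus $|G_0^C|/|M_C|\le2(j!)^3\le2N^3$, using $j!\le q^j\le N$. Now (3) gives $|G^X|\le q^{2|X|}(2N^4)^k\le q^{2|X|}2^{T_0}$. ∎

## 6 The Communication Lower Bound

We prove Proposition 4.2. Put $d=2\ell$.

### 6.1 Embedding a Code

A *template* consists of a weight function $\omega:[N]\to\mathbb R_{\ge0}$ and disjoint pairs of points $e=(u_e,v_e)$, grouped into $T$ *bundles*. Let $b_e$ be the number of pairs in the bundle of $e$. Given a string $z_e\in\{0,1\}^d$ for each pair, with Hamming weight $|z_e|$, define

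$$\omega_z=\omega+\sum_e\frac{|z_e|\,\mathbf 1_{u_e}+(d-|z_e|)\,\mathbf 1_{v_e}}{b_e}.$$

The total weight $W$ does not depend on $z$. Put $D_z=\omega_z/W$. We say that $z$ *encodes* $x\in\{0,1\}^T$ if each $|z_e|$ has the parity that $x$ assigns to the bundle of $e$. Since $d$ is even, $d-|z_e|$ has the same parity.

**Lemma 6.1.** *There are a template and a code $\mathcal C\subseteq\{0,1\}^T$ such that:*

- *$T\ge\Phi/5$ and $|\mathcal C|\ge2^{T/10}$.*
- *$Wb_e\ge\ell s$ for every pair $e$.*
- *$\Delta_G(D_z,D_{z'})\ge q^{-220}$ whenever $z$ and $z'$ encode distinct codewords.*

*Proof.* Recall that a Hamming ball of radius $T/4$ has at most $2^{0.82T}$ points. Let $x$ and $x'$ denote the words encoded by $z$ and $z'$.

**Case 1: $T_0\ge|X|$.** Take $T=T_0$, with one bundle $(C,\alpha)$ for each cell $C$ of length $r$ and width $j$ and each $\alpha\in[q]^j$. Give this bundle $2b$ rows of $C$ of its own, where $b=\lfloor r/(2q^j)\rfloor\ge1$, and pair up their first-column points. In these rows, give column $a$ the weight $(d+1)\bar\alpha_a/b$. All other weights are zero.

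The rows of a bundle have total $\omega_z$-weight between $2jd$ and $q^3$. Hence $\ell\Phi\le W\le q^3T$. If $G$ is transitive, then $X=\emptyset$ and all cells have the same shape, so $Wb\ge2jd\cdot kq^jb\ge jdkr/2=\ell N$.

Within a cell, all values of $b\,\omega_z$ are integers. The multiset of these values on a row of a bundle determines $\alpha$, through the quotients on division by $d+1$. It also determines the bundle's bit, through the remainder of the smallest value.

An element $g\in G$ induces the permutation $\sigma_g:(C,\alpha)\mapsto(gC,\alpha)$ of the bundles. Suppose $x_{(C,\alpha)}\ne x'_{(gC,\alpha)}$. Then none of the $2b$ rows of $(C,\alpha)$ has, under $\omega_z$, the same multiset of weights as any row of $gC$ under $\omega_{z'}$. Each contributes at least $1/b$ to $\|g\omega_z-\omega_{z'}\|_1$. So $\Delta(gD_z,D_{z'})$ is at least the Hamming distance between $\sigma_gx$ and $x'$, divided by $W$.

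By (1), the permutations $\sigma_g$ form a group of order at most $2^{T/\ell}$. A greedy choice gives at least $2^{T-0.82T-T/\ell}\ge2^{T/10}$ words for which all these Hamming distances are at least $T/4$. The resulting distance is at least $1/(4q^3)$.

**Case 2: $n=|X|>T_0$.** Here $|G^X|\le q^{3n}$. Take $T=\lfloor n/2\rfloor$ bundles, each a single pair in $X$. By (1), $T\ge n/3$ and $T\ge\Phi/5$.

Choose a random coloring $\xi:X\to[Q]$, where $Q=q^{217}$. A permutation $g$ that moves at least $T/4$ points has $t\ge T/12$ disjoint pairs $\{u,gu\}$. The probability that at least half of them are monochromatic is at most

$$2^tQ^{-t/2}\le(4/Q)^{n/72}<q^{-3n}.$$

So we can fix $\xi$ such that every such $g\in G^X$ has $\xi(gu)\ne\xi(u)$ for at least $T/24$ points $u$.

Put $\omega=(d+1)\xi$ on $X$ and $\omega=0$ elsewhere. Then $\ell\Phi\le dn\le W\le q^{218}T$. If $G$ is transitive, then $\Phi=N$. Let $\mathcal C$ be a code of distance at least $T/4$ and size at least $2^{T/10}$.

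The weights are integers, and $\omega_z(u)$ determines $\xi(u)$. If $g$ moves at least $T/4$ points of $X$, then $\|g\omega_z-\omega_{z'}\|_1\ge T/24$. Otherwise, $\omega_z$ and $\omega_{z'}$ differ at $T/2$ or more points, and $g$ fixes at least $T/4$ of them. In both cases $\Delta(gD_z,D_{z'})\ge T/(48W)\ge q^{-220}$. ∎

### 6.2 Short Protocols Have Short Descriptions

By doubling the communication and padding, we may assume that the parties alternate single bits and exchange exactly $c\ge2$ bits. For a given verifier, let $\mathrm{val}(D)$ be the highest acceptance probability that any prover achieves on $D$. Let $v(x)=\mathbb E\,\mathrm{val}(D_z)$, where $z$ is a uniformly random encoding of $x$.

**Lemma 6.2.** *Each verifier with $s$ samples and $c$ bits has a description of $N^{O(c)}$ bits that determines every $v(x)$ to within $0.04$.*

*Proof.* For a transcript $\tau$ and samples $\vec u$, let $a_\tau(\vec u)$ be the probability that the verifier, when fed the prover's bits of $\tau$, produces its own bits of $\tau$ and accepts. A deterministic prover corresponds to the set $\mathcal S$ of transcripts consistent with it, and the family of these sets depends only on $c$. We have

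$$\mathrm{val}(D)=\max_{\mathcal S}\sum_{\tau\in\mathcal S}\mathbb E_{\vec u\sim D^s}\,a_\tau(\vec u),\qquad\sum_{\tau\in\mathcal S}a_\tau(\vec u)\le1.$$

*The samples read few bits of $z$.* Draw a $\mathrm{Poisson}(2s)$ number of independent *tokens*. A token is a point $u$ with probability $\omega(u)/W$, and a position $(e,t)$ of $z$ with probability $1/(Wb_e)$. A position yields the point $u_e$ if $z_{e,t}=1$, and $v_e$ otherwise. The law of the tokens does not depend on $z$, and they yield independent samples from $D_z$.

Let $S$ be the set of positions drawn. Positions belong to $S$ independently, each with probability at most $2s/(Wb_e)\le1/50$. Call a set of positions *sparse* if it has fewer than $d/2$ positions of each pair. Call the draw *good* if $S$ is sparse and there are at least $s$ tokens. By Chebyshev's inequality and a union bound, the draw fails to be good with probability at most $2/s+N2^d50^{-d/2}\le0.01$.

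For a good draw, let $f_\tau(z)$ be $a_\tau$ applied to the first $s$ samples. For other draws, let $f_\tau=0$. Put $F_\tau=\mathbb Ef_\tau$. Then for every $z$,

$$\Big|\mathrm{val}(D_z)-\max_{\mathcal S}\sum_{\tau\in\mathcal S}F_\tau(z)\Big|\le0.01.\tag{4}$$

*Fourier decay.* Expand these functions over the full cube of strings $z$. The function $f_\tau$ takes values in $[0,1]$ and depends only on positions in $S$. So $\widehat F_\tau(A)=\mathbb E[\mathbf 1_{A\subseteq S}\,\widehat f_\tau(A)]$, which vanishes unless $A$ is sparse. By Cauchy–Schwarz, $\widehat F_\tau(A)^2\le50^{-|A|}\,\mathbb E[\widehat f_\tau(A)^2]$. Parseval's identity then gives

$$\sum_{|A|>c+2}\widehat F_\tau(A)^2\le50^{-(c+2)}\le4^{-c}/2500.$$

There are at most $N\ell$ positions, and so at most $B=N^{2(c+2)}$ sets of size at most $c+2$. Define $\widetilde F_\tau$ by deleting the coefficients of larger sets and rounding the others to the nearest multiple of $2^{-c}/(50B)$. The list of all $\widetilde F_\tau$ is our description. It takes $N^{O(c)}$ bits.

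*One description serves every $x$.* In a uniformly random encoding of $x$, the strings $z_e$ are independent, and any $d-1$ bits of one string are uniform. The symmetric difference of two distinct sparse sets meets the positions of some pair in a nonempty proper subset. Hence the characters of sparse sets are orthonormal under this distribution, for every $x$. It follows that

$$\mathbb E_z|F_\tau-\widetilde F_\tau|\le\big(2\cdot4^{-c}/2500\big)^{1/2}<0.03\cdot2^{-c}.$$

Sum over the $2^c$ transcripts and apply (4). This shows that $\mathbb E_z\max_{\mathcal S}\sum_{\tau\in\mathcal S}\widetilde F_\tau(z)$ is within $0.04$ of $v(x)$. ∎

### 6.3 Proof of Proposition 4.2

For a nonempty $\mathcal B\subseteq\mathcal C$, let $\Pi_{\mathcal B}$ consist of all $gD_z$, where $g\in G$ and $z$ encodes a word of $\mathcal B$. This property is $G$-invariant. By Lemma 6.1, a verifier for it has $v(x)\ge2/3$ on $\mathcal B$ and $v(x)\le1/3$ on $\mathcal C\setminus\mathcal B$. Its description therefore determines $\mathcal B$.

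If every $\Pi_{\mathcal B}$ has a verifier with $s$ samples and $c$ bits, then $N^{O(c)}\ge|\mathcal C|-1\ge2^{\Phi/50}-1$. Hence $c=\Omega(\Phi/\ell)$. ∎

## 7 The Protocol

We prove Proposition 4.3. First replace the input distribution by its mixture with the uniform distribution, giving the latter weight $\epsilon$. In this section $D$ denotes the mixture. It is $\epsilon$-close to the input, and $D(u)\ge\epsilon/N$ for all $u$.

Take the partition of Theorem 4.1, and treat each point of $X$ as a further cell with one row. Vectors on rows are read in column order, so vectors on two rows of one cell can be compared.

Let $p$ be a prime in $[N/\epsilon^4,2N/\epsilon^4]$, and set

$$L=\sum_{v=1}^p\frac1v,\qquad m=\Big\lceil10^4\Big(\frac{L\sqrt N}{\epsilon^3}+\frac{L^2}{\epsilon^6}\Big)\Big\rceil,\qquad K=\Big\lceil\frac{m+q\Phi}{\epsilon^5}\Big\rceil,\qquad\theta=\frac mK\le\epsilon^5.$$

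Number the rows by distinct elements of $\mathbb F_p$. A *hash* is one of the $p^2$ affine maps of $\mathbb F_p$, with values written in $\{1,\dots,p\}$. The values of a uniformly random hash are uniform and pairwise independent.

**The protocol:**

1. **Verifier message.** The verifier sends independent hashes $h_1,\dots,h_K$. With probability $1-\theta$, trial $i$ is a *decoy*, and $h_i$ is uniform. Otherwise the trial is *planted*: the verifier draws $u_i\sim D$, draws $v\in[p]$ with probability $1/(Lv)$, and picks $h_i$ uniformly among the hashes that map the row of $u_i$ to $v$.

2. **Prover response.** For each $i$ in a set $A\subseteq[K]$ of its choice, the prover sends a row $R_i$ and tags $\pi_i:R_i\to\{1/p,2/p,\dots,1\}$. These must satisfy $h_i(R_i)\le\epsilon p\|\pi_i\|_1$.

3. **Verifier tests.** Let $\widehat D$ be the empirical distribution of $m$ fresh samples. For $i\in A$, put
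$$w_i=\frac{(1-\theta)L\,h_i(R_i)}{\theta p\,\|\pi_i\|_1}$$
if trial $i$ is planted and $u_i\in R_i$. Otherwise put $w_i=0$, and read every term containing $w_i$ as zero. The verifier rejects unless
$$|A|\ge(1-3\epsilon)\epsilon K\qquad\text{and}\qquad\sum_{i\in A}\Big(1-2w_i+w_i\frac{\widehat D(u_i)}{\pi_i(u_i)}\Big)\le\epsilon^4K.$$

4. **Decision.** The verifier accepts if some distribution that is $(\varepsilon_c+\epsilon)$-close to $\Pi$ *fits* the answers.

Here $P$ *fits* if a uniform $i\in A$ can be coupled with a row $R$, drawn with probability $P(R)$, so that the following holds with probability at least $1-14\epsilon$: the rows $R$ and $R_i$ lie in the same cell, and $\|P|_R-\pi_i\|_1\le4\epsilon\|\pi_i\|_1$.

The honest prover answers trial $i$ with the first row satisfying $h_i(R)\le\epsilon pD(R)$, if there is one, and uses the tags $\lceil pD(u)\rceil/p$.

### 7.1 Checking the Tags

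Fix a prover, which we may take to be deterministic. Let $\kappa_i$ be the probability that trial $i$ is a decoy, given $h_i$. Define $\psi(y)=1-2y+y\min(y,3)$, which equals $(y-1)^2$ for $y\le3$ and $1+y$ otherwise. Put

$$\chi_i=\sum_{u\in R_i}\frac{\pi_i(u)}{\|\pi_i\|_1}\,\psi\Big(\frac{D(u)}{\pi_i(u)}\Big),\qquad\mu=\sum_{i\in A}(1-\kappa_i+\kappa_i\chi_i).$$

With $y_i=\min(D(u_i)/\pi_i(u_i),3)$, let

$$Y=\sum_{i\in A}\Big(1-2w_i+w_iy_i\frac{\widehat D(u_i)}{D(u_i)}\Big).$$

The sum in the second test is at least $Y$, and equals $Y$ for the honest prover.

**Claim 7.1.** *For every prover, $|Y-\mu|\le\epsilon^4K/2$ with probability at least $0.99$.*

*Proof.* Condition on the hashes. This fixes the answers and leaves the hidden parts of the trials independent. By Bayes' rule, trial $i$ is planted at a given $u\in R_i$ with probability

$$\kappa_i\cdot\frac{\theta p\,D(u)}{(1-\theta)L\,h_i(R_i)}.$$

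So $w_i(y_i-2)$ has conditional mean $\kappa_i(\chi_i-1)$, and $Y_0=\sum_{i\in A}(1-2w_i+w_iy_i)$ has conditional mean $\mu$. We have $|y_i-2|\le2$ and $w_i\le\epsilon LK/m$, and $w_i$ vanishes on decoys. The expected number of planted trials is $m$. Hence

$$\mathbb E(Y_0-\mu)^2\le4(\epsilon LK)^2/m.$$

Next condition on the trials entirely, and let $n_u$ be the number planted at $u$. Then $Y-Y_0$ is a centered average, over the $m$ fresh samples, of a function whose value at $u$ lies between $0$ and $3(\epsilon LK/m)\,n_u/D(u)$. Since $\mathbb En_u^2\le mD(u)+m^2D(u)^2$,

$$\mathbb E(Y-Y_0)^2\le\frac{9(\epsilon LK)^2}{m^3}\sum_u\frac{\mathbb En_u^2}{D(u)}\le9(\epsilon LK)^2\Big(\frac N{m^2}+\frac1m\Big).$$

The two errors are uncorrelated. By the choice of $m$, $\mathbb E(Y-\mu)^2\le\epsilon^8K^2/400$, and Markov's inequality finishes the proof. ∎

**Claim 7.2.** *The honest prover passes both tests with probability at least $0.97$.*

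*Proof.* By pairwise independence and inclusion–exclusion, each trial is answered with probability at least $(1-\theta)(\epsilon-N/p-\epsilon^2/2)\ge\epsilon-2\epsilon^2$. The trials are independent, so by Chebyshev's inequality the first test fails with probability at most $1/(\epsilon^4K)\le0.01$.

Honest tags satisfy $1-\epsilon^3\le D(u)/\pi_i(u)\le1$, so $\chi_i\le\epsilon^6$. Also $\mathbb E(1-\kappa_i)=\theta$. With probability at least $0.99$, we therefore have $\mu\le100\theta K+\epsilon^6K\le\epsilon^4K/2$. Now apply Claim 7.1. ∎

### 7.2 From Tags to the Orbit

**Claim 7.3.** *For every prover, the probability that both tests pass and $D$ does not fit is at most $0.03$.*

*Proof.* The *type* of a row consists of its cell and the vector of values $\lfloor\ln D(u)/\epsilon\rfloor$. Each entry has at most $q$ possible values, so there are at most $q\Phi$ types. Let $D_t$ be the total mass of the rows of type $t$.

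Let $n_t$ count the pairs $(i,R)$ where trial $i$ is a decoy, $R$ has type $t$, and $h_i(R)\le(1+3\epsilon)\epsilon pD(R)$. Given the set of decoys, $n_t$ is a sum of pairwise independent indicators. Its mean is at most $(1+3\epsilon)\epsilon KD_t$, and its variance is at most $2\epsilon KD_t$. Hence

$$\mathbb E\sum_t\big(n_t-(1+3\epsilon)\epsilon KD_t\big)_+\le\sqrt{2\epsilon Kq\Phi}\le\epsilon^2K/100.$$

With probability at least $0.97$, three events hold: this sum is at most $\epsilon^2K$; at most $100m\le\epsilon^2K$ trials are planted; and the bound of Claim 7.1 holds. Assume these events, and assume that both tests pass.

Then $\sum_{i\in A}\min(1,\chi_i)\le\mu\le2\epsilon^4K$. So all but $2\epsilon^2K$ answers have $\chi_i\le\epsilon^2$, and we call those answers *accurate*. Since $|y-1|\le\epsilon+\psi(y)/\epsilon$, an accurate answer satisfies

$$\|D|_{R_i}-\pi_i\|_1\le2\epsilon\|\pi_i\|_1.$$

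In particular $\|\pi_i\|_1\le(1+3\epsilon)D(R_i)$. So an accurate answer to a decoy is counted in $n_t$, where $t$ is the type of $R_i$.

Let $a_t$ be the number of answers whose row has type $t$. At most $3\epsilon^2K$ answers are planted or inaccurate, and $(1+3\epsilon)\epsilon K-|A|\le6\epsilon^2K$. Therefore

$$\sum_t(a_t-|A|D_t)_+\le(3+1+6)\epsilon^2K\le11\epsilon|A|.$$

We can thus couple a uniform $i\in A$ with $R\sim D$ so that, with probability at least $1-14\epsilon$, answer $i$ is accurate and $R_i$ has the type of $R$. In that event,

$$\|D|_R-\pi_i\|_1\le(e^\epsilon-1)D(R_i)+2\epsilon\|\pi_i\|_1\le4\epsilon\|\pi_i\|_1.\qquad∎$$

**Claim 7.4.** *If $P$ and $P'$ both fit, then $\Delta_G(P,P')\le41\epsilon$.*

*Proof.* For rows $R,R'$ of one cell, let $o(R,R')$ be the sum of the coordinatewise minima of $P|_R$ and $P'|_{R'}$. Let $M(R,R')=\max(P(R),P'(R'))$. Call the pair *good* if $M>0$ and $o\ge(1-12\epsilon)M$.

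If both vectors are within $4\epsilon\|\pi_i\|_1$ of $\pi_i$, then $o\ge(1-8\epsilon)\|\pi_i\|_1$ and $M\le(1+4\epsilon)\|\pi_i\|_1$, so the pair is good. Gluing the two couplings along $i$ gives a coupling $\gamma$ of $R\sim P$ and $R'\sim P'$ that is good with probability at least $1-28\epsilon$.

The numbers $\gamma(R,R')/M(R,R')$, on good pairs, form a fractional bipartite matching of total $o$-weight at least $1-40\epsilon$. By integrality of the bipartite matching polytope, some matching has at least this weight. Extend it to a permutation of the rows of each cell.

If the permutation of a cell $C$ is odd, swap the images of its two rows of least $P$-mass. Such a cell has at least $2q$ rows, so the loss is at most $P(C)/q\le\epsilon P(C)$. We obtain $g\in G$ with $\sum_u\min(gP(u),P'(u))\ge1-41\epsilon$. ∎

### 7.3 Proof of Proposition 4.3

**Completeness.** By Claims 7.2 and 7.3, with probability at least $0.94$ both tests pass and $D$ fits. Since $D$ is $(\varepsilon_c+\epsilon)$-close to $\Pi$, the verifier accepts.

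**Soundness.** Suppose the verifier accepts and $D$ fits. By Claim 7.4 and the $G$-invariance of $\Pi$, the input is within $\varepsilon_c+43\epsilon<\varepsilon_f$ of $\Pi$. So by Claim 7.3, a far input is accepted with probability at most $0.03$.

**Complexity.** Let the verifier reject at the outset if more than $100m$ trials are to be planted. This costs at most $0.01$ in completeness and bounds the number of samples by $101m$. The communication is $O(K\ell\log p)$. Since $L=O(\log(N/\epsilon))$, both bounds are as claimed. ∎

## 8 Applications

*Proof of Corollary 1.3.* Sufficiency follows from Theorem 1.2. For necessity, let $\ell^2\le q\le N$. Theorem 1.1 gives $\lambda_{G_N}(q)\le O(\ell^2)\,\mathrm{cost}(G_N,q^{-220})$, which has the required form. Smaller $q$ follow by monotonicity. For $q>N$, we have $\lambda_{G_N}(q)\le N\log q\le q^2$. ∎

*Proof of Corollary 1.4.* Assume item 2. The orbit of a coloring is determined by the number of rows of each color sequence in each stack, together with one parity bit per stack. So $\lambda_{G_N}(q)=O(N^{\alpha+\delta}q^J\ell)$, and Theorem 1.2 gives item 1 with $2\delta$ in place of $\delta$.

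Assume item 1, with $\delta<1$ and $C\ge1$. Take $\gamma=\delta/(220C)$ and $q=\lceil N^\gamma\rceil$. Proposition 4.2 gives

$$\Phi\le O(\ell)\,\mathrm{cost}(G_N,q^{-220})\le N^{\alpha+3\delta}$$

for large $N$. The cells and the points of $X$ form a partition into at most $\Phi$ stacks. Each has width at most $1/\gamma$, because $q^j\le N$. ∎

*Proof of Corollary 1.5.* Take $q=\ell^2$. If there is a cell, then by transitivity the cells and the rows both form block systems. Primitivity forces a single cell with rows of size one, and then $G\ge A_N$. So there is no cell, $\Phi=N$, and Proposition 4.2 applies. ∎

**The examples.** Joint relabeling of $J$ copies has $\lambda_G(q)\le q^J\log(N+1)$. For $k$ blocks, $\lambda_G(q)\le kq\log(N+1)$. If the blocks have size at least $2\ell$ and $q\ge\ell^2$, each block has at least $\binom{4\ell}{2\ell}\ge N^2$ possible histograms, so $\lambda_G(q)\ge\log(N^{2k}/k!)\ge k$. The last two groups in the table are primitive, and every group has $\lambda_G(q)\le N\log q$. The table follows from Theorems 1.1 and 1.2, Corollary 1.5, and the sample lower bound for uniformity.
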